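# A Short Proof for Approximate Halfspace Range Searching in Higher Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in the unit ball of $\mathbb{R}^d$, we wish to count or report those in a query halfspace, where points within distance $\varepsilon$ of its boundary may be classified either way. Chazelle, Liu and Magen showed that $dn^{O(\varepsilon^{-2})}$ storage and $\tilde O(d^2/\varepsilon^2)$ query time suffice to answer any given query with arbitrarily high constant probability. We give a self-contained proof of about a page. The data structure is a single table of exact answers for a random family of halfspaces, and each query is rounded to a member of that family. The analysis uses Markov's inequality and the volume of a simplex. It also removes the logarithmic factors from this query time.

## 1 Introduction

In halfspace range searching, a set $P$ of $n$ points in $\mathbb{R}^d$ is stored so that the points lying in a query halfspace can be counted or listed quickly. The known exact solutions with logarithmic search time use roughly $n^d$ storage for counting and $n^{\lfloor d/2\rfloor}$ for reporting [1], which confines them to low dimension.

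Chazelle, Liu and Magen [5] showed that a small tolerance removes $d$ from the exponent. Let $P$ lie in the Euclidean unit ball centered at the origin, and write a query as $\{x : v\cdot x\ge b\}$ with $\|v\|=1$. Its *fuzzy boundary* is the slab $|v\cdot x-b|\le\varepsilon$. An answer is *correct* if it counts (or lists) a subset of $P$ that agrees with the query halfspace at every point of $P$ outside this slab. We prove their theorem in the following form.

**Theorem 1** *Let $P$ be a set of $n\ge2$ points in the unit ball of $\mathbb{R}^d$, let $0<\varepsilon\le1$, and let $0<\delta\le1/2$. There is a randomized data structure for approximate halfspace range searching on $P$ with storage $d\,(n/\delta)^{O(\varepsilon^{-2})}$ and query time*
$$O\big(d\varepsilon^{-2}(\min\{d,\log n\}+\log(1/\delta))\big),$$
*plus the output size in the case of reporting. Each fixed query receives a correct answer with probability at least $1-\delta$.*

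For constant $\delta$, the storage is $dn^{O(\varepsilon^{-2})}$ and the query time is $O(d^2/\varepsilon^2)$, however large $n$ may be. This is Theorem 1 of [5] without its polylogarithmic factor. The time is also $O(d\varepsilon^{-2}\log n)$, which matches the bound $\tilde O(d/\varepsilon^2)$ of the journal version [6] when $\tilde O$ is read as absorbing $\log n$. Storage and time are worst-case bounds on a real RAM, and the preprocessing may sample Gaussian variables.

The proof in [5] is a chain of reductions. It lifts the problem so that all hyperplanes pass through the origin. It then uses VC-dimension theory to move to a Hamming cube. Finally it samples coordinates of that cube, relying on two lemmas of Kushilevitz, Ostrovsky and Rabani [9]. We know of no other published proof, and a recent survey [13] quotes the result from [6]. The related structures of [3] and [8] address fixed dimension and near-linear storage, respectively.

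Standard tools can shorten the chain. One can sketch the points and the query directly with $O(\varepsilon^{-2}\log n)$ random hyperplanes [4]. This still takes the lifting, the formula relating angles to collision probabilities, and a Chernoff bound. One can instead combine the Johnson–Lindenstrauss lemma with randomized rounding and Hoeffding's inequality, as in [2]. Either route needs a further argument to make the query time independent of $n$. Our proof makes no reduction and invokes none of these results. It stays in $\mathbb{R}^d$, leaves the points as they are, and obtains both terms of $\min\{d,\log n\}$ from the same one-line inequality.

The ingredients are not new. Tabulating an answer for every short description of a query is the method of [5, 9]. The signed sum of random vectors used below is Servedio's averaging rule for learning halfspaces [12], and it is the linear estimator studied by Plan, Vershynin and Yudovina [11]. Closest to our analysis, Zandieh, Daliri and Han [14] use this sum to estimate inner products. They prove unbiasedness by the same orthogonal splitting as ours and then apply Bernstein's inequality. Gao and Long [7] normalize a similar estimator by its actual component along the encoded vector, rather than by the mean of that component. We put these ideas together for range searching. The query algorithm computes that component exactly, so the proof only has to bound it within a constant factor, and crude estimates suffice.

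Section 2 contains the whole proof of Theorem 1. Section 3 is a supplement that recovers a guarantee for all queries at once, which the proof in [5] provides beyond the statement of its theorem. We do not discuss the other results of [5], on polytopes, balls and low storage.

## 2 Approximate Halfspace Range Searching

We precompute exact answers in $2^t$ random directions. A query is then replaced by a halfspace whose direction is the one best aligned with $v$.

### 2.1 The Data Structure

Put
$$N=\min\{n,2^d\},\qquad t=\lceil 64\,\varepsilon^{-2}\ln(4N/\delta)\rceil .$$
Draw and store independent standard Gaussian vectors $g_1,\dots,g_t\in\mathbb{R}^d$. For $s\in\{+1,-1\}^t$ let
$$w_s=s_1g_1+\dots+s_tg_t .$$
For every $s$ and every integer $j$ with $|j|\le2t$, the table entry $T[s,j]$ holds the number (or the list) of points $p\in P$ with $w_s\cdot p\ge j$.

Consider a query $v\cdot x\ge b$. If $|b|>1$, the answer is all of $P$ or none of it, according to the sign of $b$. Otherwise compute
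$$a_i=g_i\cdot v,\qquad s_i=\operatorname{sign}(a_i),\qquad a=|a_1|+\dots+|a_t| ,$$
where $\operatorname{sign}(0)=1$, and **return $T[s,\lfloor ab\rfloor]$**. This entry exists whenever $a\le2t$. If $a>2t$, return the empty set instead.

A query takes $O(dt)$ time, plus the size of the output. We store $t$ vectors and $(4t+1)2^t$ entries, each a number or a list of at most $n$ points. By the choice of $t$, these costs are within the bounds of Theorem 1.

### 2.2 The Analysis

A standard normal variable $X$ satisfies $\mathbf{E}\,e^{X^2/4}=(2\pi)^{-1/2}\int e^{-x^2/4}\,dx=\sqrt2$. Hence, for a standard Gaussian vector $\xi$ in $k$ dimensions and $\lambda\ge0$, Markov's inequality gives
$$\mathrm{Prob}\big[\,\|\xi\|>\lambda\,\big]\le 2^{k/2}e^{-\lambda^2/4}.\tag{1}$$

Fix a unit vector $v$, and let $s$ and $a$ be as computed by the query algorithm. Since $w_s\cdot v=a$, we can write
$$w_s=av+z,\qquad z\perp v .$$

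**Lemma 2** *With probability at least $1-\delta$, we have $t/3\le a\le2t$ and $|z\cdot p|\le\varepsilon t/4$ for all $p\in P$.*

*Proof.* Let $\beta=e^{-\varepsilon^2t/64}$, so that $e^{-t/64}\le\beta\le\delta/(4N)$. The $a_i$ are independent standard normal variables. The conclusion can fail in three ways.

(i) *$a<t/3$.* The vector $(|a_1|,\dots,|a_t|)$ has density at most $(2/\pi)^{t/2}\le1$. In this case it falls in a simplex of volume $(t/3)^t/t!\le(e/3)^t$. The probability is therefore at most $(e/3)^t\le\beta$.

(ii) *$a>2t$.* By Cauchy–Schwarz, $\|(a_1,\dots,a_t)\|>2\sqrt t$. By (1), the probability is at most $2^{t/2}e^{-t}\le\beta$.

(iii) *$|z\cdot p|>\varepsilon t/4$ for some $p\in P$.* We have $z=\sum_i s_i(g_i-a_iv)$. Orthogonal components of a standard Gaussian vector are independent. So the vectors $g_i-a_iv$ are independent standard Gaussian vectors of the subspace $v^\perp$, and they are independent of $s$. Conditioning on $s$ shows that $\xi=z/\sqrt t$ is itself a standard Gaussian vector of $v^\perp$. The event says that $|\xi\cdot p|>\lambda$ for some $p\in P$, where $\lambda=\varepsilon\sqrt t/4$ and $e^{-\lambda^2/4}=\beta$. We bound its probability twice.

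- Each $\xi\cdot p$ is a centered normal variable of variance at most 1. A union bound and (1) with $k=1$ give $\sqrt2\,n\beta$.
- Every $p\in P$ has $|\xi\cdot p|\le\|\xi\|$. So (1) with $k=d-1$ gives $2^{(d-1)/2}\beta$.

The smaller of these is at most $2N\beta$. The three cases together have probability at most $(2+2N)\beta\le4N\beta\le\delta$. $\square$

Suppose that the conclusion of Lemma 2 holds and that $|b|\le1$. The algorithm then includes a point $p$ exactly when the following quantity is nonnegative:
$$w_s\cdot p-\lfloor ab\rfloor\;=\;a\,(v\cdot p-b)\;+\;z\cdot p\;+\;(ab-\lfloor ab\rfloor).$$
If $p$ lies outside the fuzzy boundary, the first term on the right exceeds $\varepsilon t/3$ in absolute value. The sum of the other two has absolute value at most $\varepsilon t/4+1\le\varepsilon t/3$, because $\varepsilon t\ge12$. The whole expression therefore has the sign of $v\cdot p-b$, and $p$ is classified correctly. This completes the proof of Theorem 1. $\square$

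## 3 A Guarantee for All Queries

The structure of [5] consists of many tables, one of which is chosen at random at query time. With high probability, most of the tables are right for every query, so a query may even depend on the stored data. The same property follows from Section 2 by taking independent copies, in the manner of Newman [10].

**Theorem 3** *Let $P$ and $\varepsilon$ be as in Theorem 1, and fix constants $\gamma,\delta\in(0,1/2]$. There is a structure with $dn^{O(\varepsilon^{-2})}$ storage and $O(d^2/\varepsilon^2)$ query time (plus output size) with the following property. With probability at least $1-\gamma$ over the preprocessing, every query is answered correctly with probability at least $1-\delta$ over the coins tossed at query time.*

*Proof.* Suppose first that $d\le n$. Given a query $(v,b)$, round each coordinate of $v$ toward zero to a multiple of $\varepsilon/(4\sqrt d)$, and rescale the result to a unit vector $v'$. Each of these two steps moves the vector by at most $\varepsilon/4$. So an answer that is correct for $(v',b)$ with tolerance $\varepsilon/2$ is correct for $(v,b)$ with tolerance $\varepsilon$. The vector $v'$ takes at most $K=(9\sqrt d/\varepsilon)^d$ values.

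Build $m=\lceil6\delta^{-1}\ln(K/\gamma)\rceil$ independent copies of the structure of Section 2, with parameters $\varepsilon/2$ and $\delta/2$. Send $(v',b)$ to a copy chosen uniformly at random.

For a fixed $v'$, let $F$ be the number of copies in which the conclusion of Lemma 2 fails. That conclusion does not involve $b$, so every other copy is correct for all $b$. By independence, $\mathbf{E}\,2^F\le(1+\delta/2)^m\le e^{\delta m/2}$. Markov's inequality gives
$$\mathrm{Prob}[F\ge\delta m]\le(\sqrt e/2)^{\delta m}\le e^{-\delta m/6}\le\gamma/K .$$
A union bound over $v'$ proves the guarantee. The query time is $O(d^2/\varepsilon^2)$. The storage is multiplied by $m=O(d\log(2d/\varepsilon))$, which is $n^{O(\varepsilon^{-2})}$ because $d\le n$.

If $d>n$, store an orthonormal basis of an $n$-dimensional subspace containing $P$, and build the structure above in that subspace. The basis takes $dn$ space. The projection $u$ of $v$ onto the subspace takes $O(dn)=O(d^2)$ time to compute, and $u\cdot p=v\cdot p$ for all $p\in P$. If $u=0$, the answer is all of $P$ or none of it. Otherwise ask the query $(u/\|u\|,\,b/\|u\|)$. This multiplies the signed distance from each point of $P$ to the boundary by $1/\|u\|\ge1$, so a correct answer to it is correct for $(v,b)$. $\square$
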